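# Delay-Constrained Shortest Paths with Equal Rates: A Short Proof of the Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** A real-time flow must be given a path and a reserved rate that together keep its worst-case delay below a deadline. Frangioni, Galli and Scutellà showed that, if the same rate is reserved on all arcs of the path and the arc costs are positive, minimizing the reservation cost admits an FPTAS with running time $O(n^2m^3/\varepsilon)$ on networks with $n$ nodes and $m$ arcs. We give a short, self-contained proof of this theorem. The algorithm is a single loop, which fills a standard Dynamic Programming table and then deletes either a most expensive arc or an arc of least capacity. The analysis looks only at the first iteration that deletes an arc of an optimal path. The running time is $O(n^3m^2/\varepsilon)$, which implies the original bound and improves it on dense networks.

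**Keywords** Delay-constrained Routing · Equal Rate Allocation · Approximation Algorithms · Dynamic Programming

**Mathematics Subject Classification** 90C35 · 90C39 · 68W25

## 1 Introduction

Networks that carry real-time traffic have to guarantee that every packet arrives within a deadline. The delay of a flow depends on its route and on the transmission rate reserved along it, so a provider who wants to meet the deadline cheaply has to choose both at once. Under *Equal Rate Allocation* (ERA), one common rate is reserved on all arcs of the route.

With identical arc costs the ERA problem is polynomially solvable [1, 2]. With general costs it contains the $\mathcal{NP}$-hard Constrained Shortest Path problem (CSP). The approximation schemes for CSP [3–5] do not apply directly, because the rate is a continuous variable that multiplies the cost, enters the delay nonlinearly, and determines which arcs are usable. Frangioni, Galli and Scutellà [6, Theorem 3.2] obtained a Fully Polynomial-Time Approximation Scheme (FPTAS) for positive costs, with running time $O(n^2m^3/\varepsilon)$. Their proof has three layers:

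1. an exchange argument relates the optimum to minimum-delay paths computed at rates equal to the arc capacities;
2. the argument is extended, through a breadth-first visit of a cost-expanded graph, to an exact pseudo-polynomial algorithm for integer costs;
3. that algorithm is run on rounded costs, once for each guess of the largest arc cost on an optimal path.

We know of no other proof. Later work such as [7] addresses the model with unequal rates.

In this paper we prove the same theorem with one loop over the arcs. The rounding is kept. The exchange argument, the exact algorithm and the nested enumeration of capacities and costs are all dispensed with: a single comparison decides which of two arcs to delete next. The running time becomes $O(n^3m^2/\varepsilon)$.

Our contribution is this deletion rule and its analysis; the other ingredients are known. The least feasible rate of a path is used in [2, 6]. Dynamic Programming on rounded costs is classical [3, 4], our rounding unit is essentially that of [6], and a table indexed by both rounded cost and hop count appears in [8]. Discarding arcs in order of capacity is customary in bottleneck and quickest path problems [9, 10]. Moving two thresholds monotonically, instead of trying all their pairs, is familiar from balanced optimization [11] and from the "saddleback" search of a sorted matrix. The proof invokes no result of these papers.

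## 2 The Equal Rate Routing Problem

We are given a directed graph $G=(N,A)$ with $n$ nodes and $m$ arcs, an origin $s$ and a destination $d\ne s$. Isolated nodes can be discarded (if $s$ or $d$ is isolated there is no solution), so we assume $n\le 2m$. Each arc $(i,j)$ has a capacity $c_{ij}\ge0$, a cost $f_{ij}>0$ per unit of reserved rate, and a fixed delay $l'_{ij}\ge0$, which collects all the delay terms that do not depend on the rate. For a path $P$ we write $|P|$ for its number of arcs, and $f(P)$ and $l'(P)$ for the sums of $f_{ij}$ and $l'_{ij}$ along it.

### 2.1 Delay Modeling

The flow has burst $\sigma\ge0$, sustained rate $\rho\ge0$, maximum packet size $L>0$ and deadline $\delta$. A pair $(r,P)$, made of a rate $r>0$ and an $s$-$d$ path $P$, is *feasible* if

$$\rho\le r\le\min\{\,c_{ij}:(i,j)\in P\,\}\qquad\text{and}\qquad\frac{\sigma+L|P|}{r}+l'(P)\le\delta\ . \tag{1}$$

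Its *value* is $r f(P)$. The problem, called ERA-SFSP-DCR in [6], is to find a feasible pair of least value.

### 2.2 Feasible Rates

Solving (1) for $r$, we see that $(r,P)$ is feasible exactly when $\tilde r(P)\le r\le\min\{\,c_{ij}:(i,j)\in P\,\}$, where

$$\tilde r(P):=\max\Big\{\,\rho\,,\ \frac{\sigma+L|P|}{\delta-l'(P)}\,\Big\}\quad\text{if } l'(P)<\delta\ ,\qquad \tilde r(P):=+\infty\quad\text{otherwise.} \tag{2}$$

We apply the same definitions to walks, counting arcs with multiplicity. This does not change the problem, since erasing a cycle from a walk preserves (1) and does not increase the value. The word "path" will always mean a simple path.

## 3 The Approximation Scheme

Fix $\varepsilon\in(0,1]$. As in [6], running times count arithmetic operations, rounding included.

### 3.1 The Dynamic Programming Step

We first handle the rates that fit on every available arc, for which capacities play no role, and we settle for an additive error.

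**Proposition 3.1** *Let $B\subseteq A$ be a nonempty set of arcs, with least capacity $c$ and largest cost $M$. In $O(mn^3/\varepsilon)$ time one can list feasible pairs, with their values, so that the following holds. For every feasible pair $(r,P)$ in which $P$ is a path in $B$ and $r\le c$, some listed pair has value at most $r\,(f(P)+\varepsilon M)$.*

*Proof* Let $K:=\varepsilon M/n$, and give each arc of $B$ the integer weight $q_{ij}:=\lfloor f_{ij}/K\rfloor\le n/\varepsilon$. For integers $0\le h<n$ and $0\le t\le n^2/\varepsilon$, let $D(h,t,j)$ be the least $l'(W)$ over the $s$-$j$ walks $W$ in $B$ with $|W|=h$ and total weight $q(W)=t$. Empty minima are $+\infty$. The only finite entry with $h=0$ is $D(0,0,s)=0$, and for $h\ge1$

$$D(h,t,j)=\min\{\,D(h-1,\,t-q_{ij},\,i)+l'_{ij}\ :\ (i,j)\in B,\ q_{ij}\le t\,\}\ .$$

For each finite $D(h,t,d)$, trace back a walk $W$ attaining it. If $\tilde r(W)\le c$, the pair $(\tilde r(W),W)$ is feasible, and we list it. Each of the $O(n^3/\varepsilon)$ choices of $(h,t)$ takes $O(n+m)=O(m)$ time.

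Given $(r,P)$ as in the statement, let $W$ be the walk traced for $h=|P|$ and $t=q(P)$. Since $|W|=|P|$ and $l'(W)\le l'(P)$, formula (2) gives $\tilde r(W)\le\tilde r(P)\le r\le c$. Thus $W$ is listed with a rate of at most $r$, and

$$f(W)\le K\,(q(W)+n)=K\,q(P)+\varepsilon M\le f(P)+\varepsilon M\ .\qquad\square$$

### 3.2 The Deletion Rule

The algorithm keeps the best pair listed so far, whose value we denote by $V$. It starts with $V:=+\infty$ and $B:=A$, and repeats the following steps until $B$ is empty:

1. let $c$ be the least capacity and $M$ the largest cost in $B$; apply Proposition 3.1 to $B$, and update the best pair and $V$;
2. if $V\le(1+\varepsilon)\,cM$, delete from $B$ an arc of cost $M$; otherwise, delete an arc of capacity $c$.

At the end it returns the best pair, with cycles erased, or declares the instance infeasible if nothing was listed.

**Theorem 3.1** *If the arc costs are positive and $0<\varepsilon\le1$, the algorithm finds a feasible pair of value at most $1+\varepsilon$ times the optimum of ERA-SFSP-DCR, or correctly declares the instance infeasible. Its running time is $O(n^3m^2/\varepsilon)$, and in particular $O(n^2m^3/\varepsilon)$.*

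*Proof* There are $m$ iterations, each taking $O(mn^3/\varepsilon)$ time, and $n\le2m$; this gives both time bounds. Only feasible pairs are listed, so infeasible instances are recognized.

Otherwise, let $(r^*,P^*)$ be optimal, with $P^*$ a path, and let $V^*:=r^*f(P^*)$. Consider step 2 of the first iteration that deletes an arc of $P^*$. As $V$ never increases, it is enough to show that $V\le(1+\varepsilon)V^*$ at this moment. Since $P^*$ was still contained in $B$ during step 1, Proposition 3.1 gives

$$r^*\le c\quad\Longrightarrow\quad V\le V^*+\varepsilon\, r^*M\ . \tag{3}$$

*Suppose that $V\le(1+\varepsilon)cM$.* The deleted arc has cost $M$ and lies on $P^*$, so $r^*M\le V^*$. If $r^*\le c$, the claim follows from (3). If $r^*>c$, then $V\le(1+\varepsilon)r^*M\le(1+\varepsilon)V^*$.

*Suppose that $V>(1+\varepsilon)cM$.* The deleted arc has capacity $c$ and lies on $P^*$, so $r^*\le c$. By (3),

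$$(1+\varepsilon)\,cM<V\le V^*+\varepsilon\, cM\ .$$

Hence $cM<V^*$, and the right-hand inequality gives the claim. $\square$

For rational data, every number computed arises from the input and from sums of fewer than $n$ arc data by a bounded number of operations. The bit complexity is therefore polynomial as well, and the algorithm is an FPTAS in the usual sense.

The threshold in step 2 has a simple meaning. Proposition 3.1 approximates well any solution through the most expensive arc, unless its rate exceeds $c$, in which case its value is above $cM$. It also approximates well any solution through the arc of least capacity, unless its path costs less than $M$, in which case its value is below $cM$. If $V$ is already about $cM$ or less, solutions of the first exceptional kind are not needed. If it is not, none of the second kind exists, since step 1 would have brought $V$ down to the threshold.

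The index $h$ cannot simply be dropped by keeping, for each node and cost, one path of least delay at rate $c$. Take $\sigma=L=1$, $\rho=1/4$, $\delta=10$ and unit capacities. Join $s$ to $d$ by one arc with cost 2 and fixed delay 4, and by a path of two arcs, each with cost 1 and fixed delay 1. The two routes have the same cost, and at rate 1 the second is faster (delay 5 against 6). Yet the first needs the smaller rate ($1/3$ against $3/8$), and it is the optimal one. Our time bound includes the factor $n$ due to this index.

## 4 Conclusions

For equal rates and positive arc costs, the FPTAS theorem of [6] follows from one rounded Dynamic Programming table and one rule for deleting arcs. The algorithm fills $m$ tables in place of up to $m^2$, and its time bound improves on the original one by a factor of order $m/n$. The exact pseudo-polynomial algorithm of [6] is neither used nor reproved here. The argument relies on the value of a solution being the product of a single rate and a path cost, and we make no claim for the model in which the rate varies along the path.
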